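# Sharp remainders in Cramér large deviations for martingales under the conditional Cramér condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relative error in the normal approximation of tail probabilities at level $x$, for a martingale whose $n$ differences satisfy the conditional Cramér condition and whose quadratic characteristic is within $\delta^2$ of $1$. We show that the remainder $(1+x)n^{-1/2}\log n$ stated by Fan, Grama and Liu (C. R. Acad. Sci. Paris, 2014) is too small. We prove their expansion with $(\log n)^2$ in place of $\log n$, assuming the Cramér condition only on average over the steps. For $x=o(\sqrt n)$, $\delta=o(n^{-1/2}\log^2n)$ and non-degenerate constants in the condition, we determine the largest and smallest logarithmic error up to a factor $1+o(1)$. Analogous results hold under Linnik's condition in Linnik's range.

## 1. Introduction

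Let $Z_1,\dots,Z_n$ be i.i.d. random variables with mean $0$, variance $1$ and $\mathbb Ee^{c_0|Z_1|}<\infty$ for some $c_0>0$, and let $X_n=n^{-1/2}\sum_iZ_i$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and set
$$\mathcal E_n(x)=\log\frac{\mathbb P(X_n>x)}{1-\Phi(x)}.$$
Cramér's theorem [2], in the form given by Petrov [9, Chapter VIII], implies that for $0\le x=o(\sqrt n)$,
$$\mathcal E_n(x)=\frac{x^3\,\mathbb EZ_1^3}{6\sqrt n}+O\Big(\frac{x^4}n+\frac{1+x}{\sqrt n}\Big).\tag{1}$$

Now let $\xi_1,\dots,\xi_n$ be martingale differences for a filtration $(\mathcal F_k)_{0\le k\le n}$. Put $\mathbb E_k=\mathbb E(\cdot\,|\mathcal F_k)$ and
$$X_k=\sum_{i\le k}\xi_i,\qquad \sigma_k^2=\mathbb E_{k-1}\xi_k^2,\qquad \langle X\rangle_k=\sum_{i\le k}\sigma_i^2 ,$$
and keep the notation $\mathcal E_n(x)$. Bounded differences were treated by Račkauskas [10] and by Grama and Haeusler [8]. Under the conditional Bernstein condition at scale $n^{-1/2}$ and $|\langle X\rangle_n-1|\le\delta^2$, Fan, Grama and Liu [3] proved that
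$$|\mathcal E_n(x)|\le C\Big(\frac{x^3}{\sqrt n}+x^2\delta^2+(1+x)\Big(\frac{\log n}{\sqrt n}+\delta\Big)\Big)\tag{2}$$
when $x/\sqrt n$ and $\delta$ are small. They later weakened the moment assumption to a one-sided Sakhanenko condition [5]. Fan and Shao [6] allowed $\langle X\rangle_n$ to be unbounded, and Fang, Koike and Su [7] considered bounded vector differences. In all these results the higher conditional moments of each step are controlled by its conditional variance.

The main theorem of Fan, Grama and Liu [4] asserts (2) under the conditional Cramér condition
$$\max_i\mathbb E_{i-1}\exp\{c_0\sqrt n|\xi_i|\}\le c_1,\tag{3}$$
which gives no such control.

The purpose of this paper is to find the true size of $\mathcal E_n(x)$ under (3). It turns out that (2) can fail when $x=o(\log n)$. We prove a corrected bound under weaker assumptions, show that each of its terms has the right order, and compute the exact constants when $\delta$ is small enough.

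The closest recent work is that of Su and Sun [11, Theorem 2.1]. They show that the worst Kolmogorov distance has order $n^{-1/2}(\log n)^{1+1/\alpha}$ when $\langle X\rangle_n=1$ and the unconditional moments $\mathbb E\exp\{c|\sqrt n\xi_i|^\alpha\}$ are bounded on average. This power of the logarithm is therefore due to them, for a class wider than (3). Their theorem concerns absolute errors and does not identify constants.

We use the change of measure of [8, 3] and Bolthausen's version [1] of Lindeberg's method. The idea of choosing the skewness of a step according to the current position also goes back to [1], and is used in [11].

Below, $c$ and $C$ are positive constants which may change from line to line. They are absolute in Theorem 2.3, Section 3 and the proof of Lemma 3.1. Elsewhere they may depend on $\alpha,c_0,c_1$. Inequalities between random variables hold almost surely, and $\mathcal N$ is a standard normal variable.

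## 2. Main Results

Fix $\alpha>0$, $c_0>0$ and $c_1>1$, and set
$$g(z)=\exp\{(c_0|z|)^\alpha\},\qquad N_n=\begin{cases}n^{\alpha/(4-2\alpha)},&\alpha<1,\\ n^{1/2},&\alpha\ge1.\end{cases}$$
We consider the following conditions.

- **(A1)** $\ \max_i\mathbb E_{i-1}g(\sqrt n\,\xi_i)\le c_1$.
- **(A1′)** $\ \frac1n\sum_{i=1}^n\mathbb E_{i-1}g(\sqrt n\,\xi_i)\le c_1$.
- **(A2)** $\ |\langle X\rangle_n-1|\le\delta^2$, where $\delta\ge0$.

For $\alpha=1$, (A1) is (3). For $\alpha<1$ it is a conditional Linnik condition. Clearly (A1) implies (A1′).

**Theorem 2.1.** *There are $a,C>0$, depending only on $\alpha,c_0,c_1$, such that (A1′) and (A2) imply, for $n\ge1/a$, $0\le x\le aN_n$ and $\delta\le a$,*
$$|\mathcal E_n(x)|\le C\Big(\frac{x^3}{\sqrt n}+x^2\delta^2+(1+x)\Big(\frac{(\log n)^{1+1/\alpha}}{\sqrt n}+\delta\Big)\Big).\tag{4}$$

Left tails are covered by passing to $-X$. As $n\to\infty$ and $\delta\to0$, we get $\mathbb P(X_n>x)\sim1-\Phi(x)$ for $0\le x=o(\min\{n^{1/6},\delta^{-1}\})$. This consequence, stated in [4] under (3), thus needs only (A1′) with $\alpha=1/2$.

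For the exact constants we assume that $c_0,c_1$ are non-degenerate, in the sense that
$$\mathbb Eg(Z)<c_1\ \text{ for some }Z\text{ with }\mathbb EZ=0,\ \mathbb EZ^2=1.\tag{5}$$
This holds, for example, if $c_1>g(1)$. Define
$$\kappa=\sup\{\mathbb EZ^3:\ \mathbb EZ=0,\ \mathbb EZ^2=1,\ \mathbb Eg(Z)\le c_1\},\qquad h(x)=\frac{\varphi(x)}{1-\Phi(x)},$$
$$R_n(x)=\frac{\kappa x^3}{6\sqrt n}+\frac{2\alpha}{3(\alpha+1)c_0\sqrt{2\pi e}}\;h(x)\,\frac{(\log n)^{1+1/\alpha}}{\sqrt n}.\tag{6}$$
Recall that $h(x)\asymp1+x$ for $x\ge0$.

**Theorem 2.2.** *Assume (5), and let $0\le x=x_n=o(N_n)$ as $n\to\infty$.*

*(i) If $\delta=\delta_n=o\big(n^{-1/2}(\log n)^{1+1/\alpha}\big)$, then, uniformly over all martingales satisfying (A1′) and (A2),*
$$|\mathcal E_n(x)|\le(1+o(1))R_n(x).$$

*(ii) For each choice of sign and all large $n$, there are martingales satisfying (A1) and $\langle X\rangle_n=1$ such that*
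$$\mathcal E_n(x)=\pm(1+o(1))R_n(x).$$

*(iii) If $\delta=\delta_n\to0$, then for all large $n$ there are martingales satisfying (A1) and (A2) for which $\mathcal E_n(x)$ is at least a positive constant times the right side of (4).*

Taking $\alpha=1$ and $x=0$ in (ii), we obtain martingales satisfying (3) and $\langle X\rangle_n=1$ with
$$\mathbb P(X_n>0)-\frac12\sim\frac1{6\pi\sqrt e\,c_0}\,\frac{(\log n)^2}{\sqrt n}.\tag{7}$$
This contradicts Theorem 2.1 of [4], and also its Lemma 3.4 at $\lambda=0$. More generally, for $\delta=0$ the bound (2) fails along every sequence $x=o(\log n)$. On the other hand, (4) gives (2) under the weaker condition (A1′), with $\alpha=1$, whenever $x\ge\log n$ or $\delta\ge n^{-1/2}(\log n)^2$.

Both theorems rest on a bound in which the number of steps plays no role. Its hypothesis is the following.

- **(B)** There are $p\in(2,3]$, $\mu\ge0$ and a non-decreasing function $\Lambda:[0,\infty)\to[0,\infty)$, constant on $[2,\infty)$, such that for all $1\le k\le n$,
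$$\sum_{i=k}^n\mathbb E_{i-1}\big(|\xi_i|^pe^{\mu\xi_i^+}\big)\le\Lambda\big(\langle X\rangle_n-\langle X\rangle_{k-1}\big).$$

Set
$$L=\Lambda(2),\qquad \Delta=\inf_{r>0}\Big\{r+\int_{r^2}^\infty\Lambda(t)\,t^{-(p+1)/2}dt\Big\}.$$

**Theorem 2.3.** *There are absolute constants $a,C>0$ such that, under (B) and (A2), if $0\le x\le\mu/2$ and $\max\{\delta,\Delta,x^{p-2}L\}\le a$, then*
$$|\mathcal E_n(x)|\le C\big(x^pL+x^2\delta^2+(1+x)(\Delta+\delta)\big).\tag{8}$$

*Remark 1.* Three choices of $\Lambda$ are worth noting.

1. Taking $\Lambda(t)=\varepsilon^{p-2}\min\{t,2\}$ and $\mu=1/\varepsilon$, with $\varepsilon$ small, recovers Theorem 1 of [5].
2. For constant $\Lambda$, (B) is a single Lyapunov-type bound, and $\Delta\le CL^{1/p}$.
3. If (3) holds and $\langle X\rangle_n-\langle X\rangle_k\ge c(n-k)/n$ for all $k$, then (B) holds with $p=3$, $\mu=c_0\sqrt n/2$ and $\Lambda(t)=C\min\{t,2\}/\sqrt n$. So (2) is valid under this additional assumption.

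## 3. Proof of Theorem 2.3

Assume (B) and (A2) with $\delta\le1$, and let $0\le\lambda\le\mu$. Put
$$\beta_k=\mathbb E_{k-1}\big(|\xi_k|^pe^{\mu\xi_k^+}\big),\qquad M_k=\mathbb E_{k-1}e^{\lambda\xi_k}\ge1,\qquad \Psi_k=\sum_{i\le k}\log M_i .$$
The *conjugate probability measure* is $d\mathbb P^\lambda=e^{\lambda X_n-\Psi_n}d\mathbb P$. Let
$$b_k=\mathbb E^\lambda_{k-1}\xi_k,\qquad v_k=\mathbb E^\lambda_{k-1}(\xi_k-b_k)^2,\qquad B_k=\sum_{i\le k}b_i .$$
Then $Y_k=X_k-B_k$ is a $\mathbb P^\lambda$-martingale. The following estimates are proved in Section 5.

**Lemma 3.1.** *We have $\mathbb E^\lambda_{k-1}|\xi_k-b_k|^p\le C\beta_k$ and*
$$\Big|\log M_k-\frac{\lambda^2\sigma_k^2}2\Big|\le C\lambda^p\beta_k,\quad|b_k-\lambda\sigma_k^2|\le C\lambda^{p-1}\beta_k,\quad|v_k-\sigma_k^2|+b_k^2\le C\lambda^{p-2}\beta_k.$$

We measure time by the remaining variance $t_k=1+\delta^2-\langle X\rangle_k$. It is predictable, and $0\le t_n\le2\delta^2$. Call $r>0$ *admissible* if $r\ge\delta$ and
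$$\Lambda(s^2)\le(s/2)^p,\qquad\lambda^{p-2}\Lambda(s^2)\le s^2\qquad\text{for all }s\ge r.\tag{9}$$
For such $r$, put $s_k=(t_k+r^2)^{1/2}$ and divide the indices into the blocks
$$I_s=\{k:\ s\le s_k<2s\},\qquad s=r,2r,4r,\dots$$
Sums over $s$ always run over these values. Since $\sigma_k^p\le\beta_k\le\Lambda(s_{k-1}^2)$, (9) gives $\sigma_k\le s_{k-1}/2$, and so $s_{k-1}\le2s_k$. Consequently
$$\sum_{k\in I_s}\sigma_k^2\le16s^2,\qquad\sum_{k\in I_s}\beta_k\le\Lambda(16s^2).$$

Let $K=\sup_y|\mathbb P^\lambda(Y_n\le y)-\Phi(y)|$ and $H(z)=(1+|z|)^{-2}$. The function $H$ has integral $2$ and total variation $2$, so
$$\mathbb E^\lambda H\big((Y_n-y)/s\big)\le s+2K.\tag{10}$$
The next lemma replaces the usual comparison of $\beta_k$ with $\sigma_k^2$.

**Lemma 3.2.** *Let $r$ be admissible, and let $w_k\ge0$ be predictable with $\sum_{k\in I_s}w_k\le w$ for a constant $w$. Then, for every $y$,*
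$$\mathbb E^\lambda\sum_{k\in I_s}w_kH\big((Y_{k-1}-y)/s_k\big)\le Cw(s+K).$$

*Proof.* On the $\mathcal F_{k-1}$-measurable event $\{k\in I_s\}$, Lemma 3.1 and (9) give
$$\mathbb E^\lambda_{k-1}(Y_n-Y_{k-1})^2\le t_{k-1}+C\lambda^{p-2}\Lambda(16s^2)\le Cs^2.$$
Since $H(z+z')\ge H(z)H(z')$, Jensen's inequality shows that on this event
$$H\big((Y_{k-1}-y)/s_k\big)\le C\,\mathbb E^\lambda_{k-1}H\big((Y_n-y)/s\big).$$
The left side of the lemma is therefore at most $C\,\mathbb E^\lambda\big[H((Y_n-y)/s)\sum_{k\in I_s}w_k\big]$. Now use (10). ∎

Fix a variable $V$, independent of $\mathcal N$, with a smooth density supported in $[-1,1]$, and define
$$u(t,y)=\mathbb P(rV+\sqrt t\,\mathcal N<y).$$
Derivatives of $u$ are taken in $y$ unless indicated otherwise. With $s=(t+r^2)^{1/2}$,
$$|u^{(j)}(t,y)|\le Cs^{-j}e^{-|y|/s},\qquad1\le j\le4.\tag{11}$$
To see this, differentiate the density of $V$ if $t\le r^2$, and the normal density otherwise.

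It follows that, for $(m,q)=(2,p)$ and for $(m,q)=(3,4)$,
$$\Big|u(t,y+z)-\sum_{j=0}^mu^{(j)}(t,y)\frac{z^j}{j!}\Big|\le C|z/s|^qH(y/s).\tag{12}$$
For $|z|\le s$ this is Taylor's formula. For $|z|>s$, bound each term with $j\ge1$ by (11). The difference $|u(t,y+z)-u(t,y)|$ is at most $C|z/s|e^{-|y|/(2s)}$ if $|z|\le|y|/2$, and at most $1\le9|z/s|^2H(y/s)$ otherwise.

Finally, $\partial_tu=u''/2$ gives, for $r\ge\delta$,
$$|u(t_n,y)-u(0,y)|\le C\delta^2r^{-2}H(y/r).\tag{13}$$

**Lemma 3.3.** *We have $K\le C(\Delta+\delta+\lambda^{p-1}L)$.*

*Proof.* Take $r=A(\Delta+\delta+\lambda^{p-1}L)$ with $A\ge2$ to be chosen. The constants below do not depend on $A$.

The definition of $\Delta$ gives $\int_{r^2}^\infty\Lambda(t)t^{-(p+1)/2}dt\le2\Delta$. As $\Lambda$ is monotone, it follows that $\Lambda(s^2)\le C\Delta s^{p-1}$ for all $s\ge r$, and that $\sum_s\Lambda(16s^2)s^{1-p}\le C\Delta$. Hence, for $s\ge r$, we have $\Lambda(s^2)\le Cs^p/A$ and
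$$\lambda^{p-2}\Lambda(s^2)\le(\lambda^{p-1}L)^{\frac{p-2}{p-1}}(C\Delta s^{p-1})^{\frac1{p-1}}\le Crs/A.$$
Thus $r$ is admissible for large $A$. Splitting the sum at $s=1/\lambda$, we also get
$$\lambda^{p-2}\sum_s\Lambda(16s^2)s^{-1}\le C(\Delta+\lambda^{p-1}L).$$

Now $u(t_{k-1},z)$ is the average of $u(t_k,z+\sigma_k\mathcal N)$ over $\mathcal N$. Apply (12) both to this Gaussian step and to the step $Y_k-Y_{k-1}$. By Lemma 3.1,
$$\big|\mathbb E^\lambda_{k-1}u(t_k,Y_k-y)-u(t_{k-1},Y_{k-1}-y)\big|\le C\beta_k\big(s_k^{-p}+\lambda^{p-2}s_k^{-2}\big)H\Big(\frac{Y_{k-1}-y}{s_k}\Big).$$
Sum over $k$, and use Lemma 3.2 with $s+K\le s(1+K/r)$. Together with (10) and (13), this gives
$$|\mathbb E^\lambda u(0,Y_n-y)-u(t_0,-y)|\le C(r+K)/A.$$
Moreover $|u(t_0,-y)-\Phi(-y)|\le Cr$ and $\mathbf 1_{z\ge r}\le u(0,z)\le\mathbf 1_{z>-r}$. Therefore $K\le Cr+C(r+K)/A$, and a large absolute $A$ gives $K\le Cr$. ∎

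*Proof of Theorem 2.3.* Let $D_0=\Delta+\delta+x\delta^2+x^{p-1}L$. Since $\Delta<1$, its definition gives $L\le2\Delta$. So it suffices to prove $|\mathcal E_n(x)|\le C(1+x)D_0$.

By Lemmas 3.1 and 3.3, there is an absolute $C_1$ such that, for $\lambda\le2x$,
$$K\le C_1D_0,\qquad|B_n-\lambda|\le C_1D_0,\qquad|\Psi_n-\lambda^2/2|\le C_1xD_0 .$$
First take $\lambda=x$ and $f(y)=e^{-xy}\mathbf 1_{y>0}$. Then
$$\mathbb P(X_n>x)=\mathbb E^x\big[e^{\Psi_n-x^2}f(X_n-x)\big],\qquad\mathbb Ef(\mathcal N)=e^{x^2/2}(1-\Phi(x))=\frac{\varphi(0)}{h(x)}.\tag{14}$$
Since $f$ has total variation at most $2$,
$$|\mathbb E^xf(X_n-x)-\varphi(0)/h(x)|\le CD_0.\tag{15}$$
This proves the upper bound. It also proves the lower bound when $(1+x)D_0\le a_1$, for a small absolute $a_1$.

Suppose that $(1+x)D_0>a_1$. Since $D_0\le2a(1+x)$, for small $a$ this forces $x>1$ and $D_0\le4ax$. Fix $A$ with $2A\varphi(3)\ge2C_1+1$, and take $\lambda=x+(A+C_1+1)D_0$. For small $a$ we have $\lambda\le2x$ and $\mathbb E^\lambda Y_n^2\le3$.

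Using the bound on $K$ if $AD_0\le3$, and Chebyshev's inequality otherwise, we get
$$\mathbb P^\lambda(|Y_n|\le AD_0)\ge\min\{D_0,2/3\}\ge c/(1+x).$$
On this event $x<X_n\le x+CD_0$. Hence
$$\mathbb P(X_n>x)\ge\frac c{1+x}\,e^{-x^2/2-CxD_0}.$$
Thus $\mathcal E_n(x)\ge-C-CxD_0$, which suffices because $(1+x)D_0>a_1$. ∎

## 4. Proofs of Theorems 2.1 and 2.2

From now on $n$ is large, $p=3$ and $\mu=3x$. Write $\epsilon=n^{-1/2}$, $\ell=\log n$ and
$$\gamma(t)=\frac\epsilon{c_0}\Big(\log\frac1t\Big)^{1/\alpha},\qquad\gamma_n=\gamma(1/n),\qquad J=\int_{1/n}^1\frac{\gamma(t)}t\,dt=\frac{\alpha\,\ell\gamma_n}{\alpha+1},\qquad D=J+x^2\epsilon.$$
In this notation $R_n(x)=\kappa x^3\epsilon/6+\frac23\varphi(1)h(x)J$. Also put
$$m_k=\mathbb E_{k-1}\xi_k^3,\qquad T_k=\sum_{i\le k}m_i,\qquad q_k=\mathbb E_{k-1}\big(\xi_k^4e^{\mu\xi_k^+}\big).$$

We first work under the additional assumption
$$e^{\mu|\xi_k|}\le Cg(\sqrt n\,\xi_k)^{1/2}\quad\text{for all }k.\tag{16}$$
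For $x\le aN_n$ with small $a$, this is automatic if $\alpha\ge1$. If $\alpha<1$ it holds whenever $|\xi_k|\le2N_n$, because $(\sqrt nN_n)^\alpha=N_n^2$. We remove the assumption at the end of the section.

**Lemma 4.1.** *Assume (A1′), (A2) and (16), with $\delta\le1$ and $x\epsilon\le1$. For every set $I$ of indices, possibly random, with $\sum_{k\in I}\sigma_k^2\le t\le2$,*
$$\sum_{k\in I}\beta_k\le\Lambda(t):=C\epsilon t\big(\log(2e^{1/\alpha}/t)\big)^{1/\alpha}+Cx^2\epsilon^3.\tag{17}$$
*Thus (B) holds with $L\le C\epsilon$ and $\Delta\le C(J+x\epsilon)$. Moreover $\sigma_k\le C\gamma_n$ and, for $\lambda=x$,*
$$\Psi_k=\tfrac12x^2\langle X\rangle_k+\tfrac16x^3T_k+O(x^4\epsilon^2).\tag{18}$$

*Proof.* If $|\xi|>4^{1/\alpha}\gamma(t)$, then $g(\sqrt n\xi)\ge t^{-4}$. Also $|z|^j\le Cg(z)^{1/4}$ for $2\le j\le5$. So (A1′) and (16) give, for $0<t\le1$,
$$\sum_k\mathbb E_{k-1}\Big(|\xi_k|^je^{\mu\xi_k^+}\mathbf 1\{|\xi_k|>4^{1/\alpha}\gamma(t)\}\Big)\le C\epsilon^{j-2}t.\tag{19}$$
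At $t=1$ this bounds the untruncated sums. The case $j=2$, $t=1/n$ gives $\sigma_k\le C\gamma_n$.

For (17), use $e^{\mu\xi^+}\le e+\mu^2\xi^2e^{\mu\xi^+}$. The second term contributes at most $Cx^2\epsilon^3$. For the first, split $|\xi_k|^3$ at $|\xi_k|=4^{1/\alpha}\gamma(t/2)$ and apply (19). The bound on $\Delta$ follows by taking $r=(1+x)\epsilon$.

With $w=xq_k^{1/4}$, we have $M_k=1+x^2\sigma_k^2/2+x^3m_k/6+O(w^4)$. If $w\le1$, then $(M_k-1)^2=O(w^4)$. If $w>1$, then $\log M_k$, $x^2\sigma_k^2$ and $x^3m_k$ are all $O(w^4)$. Since $\sum_kq_k\le C\epsilon^2$, (18) follows. ∎

*Proof of Theorem 2.1 under (16).* Combine Lemma 4.1 with Theorem 2.3, noting that $(1+x)x\epsilon\le C(x^3\epsilon+J)$. ∎

The next lemma, proved in Section 5, isolates the logarithmic term. Define
$$W_k=X_k-x\langle X\rangle_k,\qquad G(t,y)=t^{-3/2}\varphi''(y/\sqrt t),\qquad\rho=\ell^{-1/4},$$
$$\mathcal A=\{k:\ D^2\le t_k\le\rho\},\qquad S=\frac16\,\mathbb E^x\sum_{k\in\mathcal A}m_kG(t_k,W_{k-1}).$$

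**Lemma 4.2.** *Assume (A1′), (A2) and (16), with $\delta=o(J)$ and $x^3\epsilon=O(1)$. Then*
$$\mathbb E^x\sum_{k\in\mathcal A}\gamma(t_k)\sigma_k^2|G(t_k,W_{k-1})|=4\varphi(0)\varphi(1)J+o(D),\tag{20}$$
$$|S|\le\tfrac23\varphi(0)\varphi(1)J+o(D),\tag{21}$$
$$\mathbb E^xf(X_n-x)=\varphi(0)/h(x)+S+o(D).\tag{22}$$

We also need two consequences of (5).

First, $0<\kappa<\infty$. For positivity, symmetrize the law in (5) and mix it with a small weight of a standardized two-point law of positive skewness. In particular $R_n(x)\asymp(1+x)D$.

Second, $\kappa$ is the supremum of $\mathbb EZ^3$ over *bounded* standardized $Z$ with $\mathbb Eg(Z)<c_1$. Indeed, mixing with a small weight of the law in (5) makes the constraint strict. After truncation at a large level $b$, standardizing moves each value by $O(e^{-cb^\alpha})$, so the constraint stays strict.

*Proof of Theorem 2.2(i) under (16).* Consider any sequence of such martingales. The random law $\frac1n\sum_k\mathbb P(\sqrt n\xi_k\in\cdot\,|\mathcal F_{k-1})$ has mean $0$, variance $1+o(1)$, third moment $T_n/\epsilon$, and $g$-integral at most $c_1$. By uniform integrability and Fatou's lemma, every weak limit of such laws satisfies the constraints defining $\kappa$, and the third moments converge. Hence, uniformly,
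$$|T_n|\le(\kappa+o(1))\epsilon.\tag{23}$$
This argument also allows $c_1+o(1)$ in place of $c_1$ in (A1′). By passing to subsequences, we need only consider two cases.

*Case 1: $x^3\epsilon=O(1)$.* Here $(1+x)D=O(1)$, and $h(x)S\to0$ by (21). From (14), (18) and (22),
$$\mathcal E_n(x)=\frac{x^3T}6+\frac{h(x)}{\varphi(0)}S+o(R_n(x)),\tag{24}$$
where the number $T$ lies between the essential infimum and supremum of $T_n$. Now apply (21) and (23).

*Case 2: $x^3\epsilon\to\infty$.* Here $R_n(x)\sim\kappa x^3\epsilon/6$. By (14), (15), (18) and (23),
$$\mathcal E_n(x)\le(\kappa+o(1))x^3\epsilon/6+\log(1+Cx^3\epsilon),$$
which is the upper bound.

For the lower bound, fix $\omega\in(0,1/2)$ and let $\tau=\max\{k:\langle X\rangle_k\le1-\omega\}$. This is a stopping time, and $\langle X\rangle_\tau=1-\omega+O(\gamma_n^2)$. Put $\Gamma=X_\tau-x(1-\omega)$. By Lemma 3.1, the event $F=\{|Y_\tau|\le2\}$ has $\mathbb P^x(F)\ge1/2$, and $|\Gamma|\le2+Cx^2\epsilon$ on $F$. So on $F$,
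$$\Gamma^2=o(x^3\epsilon),\qquad x':=\frac{x-X_\tau}{\sqrt\omega}=x\sqrt\omega-\frac\Gamma{\sqrt\omega}\sim x\sqrt\omega.$$

The martingale $(X_{(\tau+j)\wedge n}-X_\tau)/\sqrt\omega$ satisfies (B) and (A2) with parameters
$$\mu'=3x\sqrt\omega,\qquad L'=\omega^{-3/2}\Lambda(2\omega),\qquad\Delta'\le C_\omega(J+x\epsilon),\qquad\delta'\le C_\omega J.$$
This remains true under $\mathbb P(\cdot\,|E)$ for every $E\in\mathcal F_\tau$ of positive probability. Hence Theorem 2.3 holds conditionally on $\mathcal F_\tau$, first at rational thresholds and then, by monotonicity, at $x'$. Since $\Lambda(2\omega)\le C\epsilon\sqrt\omega$ for large $n$, we get on $F$
$$\mathbb P(X_n>x|\mathcal F_\tau)\ge\frac cx\exp\Big\{-\frac{x'^2}2-(C\sqrt\omega+o(1))x^3\epsilon\Big\}.$$

Multiply this by $e^{-xX_\tau+\Psi_\tau}\mathbf 1_F$ and integrate with respect to $\mathbb P^x$. Use (18), (23), the bound $|T_n-T_\tau|\le\Lambda(2\omega)$, and the identity
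$$-xX_\tau+\frac{x^2(1-\omega)}2-\frac{x'^2}2=-\frac{x^2}2-\frac{\Gamma^2}{2\omega}.$$
The result is $\mathcal E_n(x)\ge-(\kappa/6+C\sqrt\omega+o(1))x^3\epsilon$. Let $\omega\to0$. ∎

*Proof of Theorem 2.2(ii).* Fix a sign $\varsigma$. Let $Z_k$ be independent copies of a bounded standardized $Z$ with $\mathbb Eg(Z)<c_1$ and $\mathbb EZ^3$ close to $\kappa$. In Case 2, take $\xi_k=\varsigma\epsilon Z_k$ and use (1).

In Case 1, fix an integer $d\ge2$. Put $\theta=1-1/d$ and $n_0=n-\lceil n\rho^{1/d}\rceil-1$, so that $n_0\sim n$. Prescribe
$$t_k=(1-k/n)^d,\qquad n_0\le k\le n.$$
Then $\rho<t_{n_0}\to0$. For $k\le n_0$ take $\xi_k=\varsigma Z_k\sqrt{(1-t_{n_0})/n_0}$. These steps satisfy (A1) for large $n$.

For $k>n_0$ we have $\sigma_k^2=t_{k-1}-t_k\le d\,t_{k-1}^\theta/n$. Set $z_k=\theta^{1/\alpha}\gamma(t_{k-1})$, so that
$$g(\sqrt nz_k)=t_{k-1}^{-\theta},\qquad\min_{k>n_0}\sqrt nz_k\to\infty.$$
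Let $Z_k'$ be new independent centered variables with the two values $z_k$ and $-\sigma_k^2/z_k$. Then $Z_k'$ has variance $\sigma_k^2$ and third moment $\sigma_k^2(z_k-\sigma_k^2/z_k)$. Define
$$\xi_k=\varsigma\,\operatorname{sign}(W_{k-1}^2-t_k)\,Z_k',\qquad\operatorname{sign}0=1.$$
Since $\mathbb P(Z_k'=z_k)\le\sigma_k^2/z_k^2$,
$$\mathbb E_{k-1}g(\sqrt n\xi_k)\le g\Big(\frac d{\sqrt nz_k}\Big)+\frac d{nz_k^2}\longrightarrow1<c_1$$
uniformly in $k>n_0$. Thus (A1) holds and $\langle X\rangle_n=1$. All steps are $O(\gamma_n)$, so (16) holds too.

The last $n-n_0$ steps contribute at most $\int_0^{t_{n_0}}\gamma(t)dt=o(\epsilon)$ to $|T_n|$. Hence $T_n=\varsigma(\mathbb EZ^3+o(1))\epsilon$. Since $\varphi''(z)=(z^2-1)\varphi(z)$, our choice of signs gives, uniformly in $k\in\mathcal A$,
$$m_kG(t_k,W_{k-1})=\varsigma(\theta^{1/\alpha}+o(1))\,\gamma(t_k)\sigma_k^2|G(t_k,W_{k-1})|.$$
By (20) and (24),
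$$\varsigma\,\mathcal E_n(x)=\tfrac16x^3\epsilon\,\mathbb EZ^3+\tfrac23\theta^{1/\alpha}\varphi(1)h(x)J+o(R_n(x)).$$
A diagonal argument with $d\to\infty$ and $\mathbb EZ^3\to\kappa$ finishes the proof. ∎

*Proof of Theorem 2.2(iii).* Let $\mathcal E^*$ be the supremum of $\mathcal E_n(x)$ under (A1) and (A2). By (ii), $\mathcal E^*\ge R_n(x)/2$. The steps $\xi_k=\epsilon Z_k\sqrt{1+\delta^2}$ and (1) give $\mathcal E^*\ge x^2\delta^2/4-CR_n(x)$. Hence $\mathcal E^*\ge c(R_n(x)+x^2\delta^2)$.

It remains to show $\mathcal E^*\ge c(1+x)\delta$. For this we may assume that $0<(1+x)\delta\le2$, and that $R_n(x)$ is at most a small multiple of $(1+x)\delta$.

Let $m=\lceil n\delta\rceil$. Make $n-m$ steps $Z_k/\sqrt{n-m}$, with sum $X'$. If $X'>x$, let the remaining steps be zero. Otherwise make $m$ independent symmetric steps $\pm\delta/\sqrt m$. Conditions (A1) and (A2) hold for large $n$.

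By the Paley–Zygmund inequality, the sum of the symmetric steps exceeds $\delta/2$ with probability at least $3/32$. Thus
$$\mathbb P(X_n>x)\ge\tfrac{29}{32}\mathbb P(X'>x)+\tfrac3{32}\mathbb P(X'>x-\delta/2)\ge(1-\Phi(x))\big(1+c(1+x)\delta-CR_n(x)\big).$$
The last step uses (1), or the Berry–Esseen theorem if $x<\delta/2$. ∎

*Removal of (16) when $\alpha<1$.* Let $\widetilde X$ be the martingale with differences
$$\widetilde\xi_k=\xi_k\mathbf 1_{|\xi_k|\le N_n}-\mathbb E_{k-1}\big(\xi_k\mathbf 1_{|\xi_k|\le N_n}\big).$$
It satisfies (16). By (A1′),
$$\sum_k\mathbb E_{k-1}\big((1+\xi_k^2)\mathbf 1_{|\xi_k|>N_n}\big)\le e^{-cN_n^2}.$$
Since $g(z+z')\le g(z)g(z')$, the martingale $\widetilde X$ satisfies (A1′) with $c_1+o(1)$. It also satisfies (A2) with $\delta+1/n$, and
$$\mathbb P(\widetilde X_n>x+1/n)-e^{-cN_n^2}\le\mathbb P(X_n>x)\le\mathbb P(\widetilde X_n>x-1/n)+e^{-cN_n^2}.$$

Apply the bounds already proved to $\widetilde X$. If $y=x-1/n<0$, use $\mathbb P(\widetilde X_n>y)\le1-\mathbb P(-\widetilde X_n>-y)$ and $2-e^{-z}\le e^z$. For small $a$, (4) shows that both tail probabilities of $\widetilde X_n$ exceed $e^{-cN_n^2/2}$. The shifts and the additive terms therefore cost only $O((1+x)/n)$ in the logarithm. This proves Theorems 2.1 and 2.2(i) in general. ∎

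## 5. Proofs of Lemmas 3.1 and 4.2

*Proof of Lemma 3.1.* We argue as in [5], except that $\lambda\sigma_k$ need not be small. Since $M_k\ge1$, we have $\mathbb E^\lambda_{k-1}|\xi_k|^p\le\beta_k$. This gives the first claim and $|b_k|\le\beta_k^{1/p}$. Also $\sigma_k\le\beta_k^{1/p}$.

For $j=0,1,2$ we have $|e^z-\sum_{i\le j}z^i/i!|\le C|z|^{j+p-2}e^{z^+}$. Therefore
$$M_k=1+\tfrac12\lambda^2\sigma_k^2+O(\lambda^p\beta_k),\quad M_kb_k=\lambda\sigma_k^2+O(\lambda^{p-1}\beta_k),\quad M_k(v_k+b_k^2)=\sigma_k^2+O(\lambda^{p-2}\beta_k).$$
Put $w=\lambda\beta_k^{1/p}$. Then
$$\sigma_k^2(1-1/M_k)+b_k^2\le C\beta_k^{2/p}\min\{1,w^2\}\le C\lambda^{p-2}\beta_k,$$
and the bounds on $b_k$ and $v_k$ follow. If $w\le1$, then $\log M_k=M_k-1+O(w^4)$. If $w>1$, both $\log M_k$ and $\lambda^2\sigma_k^2$ are $O(w^p)$. This gives the bound on $\log M_k$. ∎

*Proof of Lemma 4.2.* Take $\lambda=x$. The assumptions imply
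$$D=O(n^{-1/6}),\quad(1+x)D=O(1),\quad x\gamma_n\to0,\quad\gamma_n+\epsilon\ell=o(D),\quad x\epsilon=O(D\ell^{-1/2}).$$
Fix $\eta\in(0,1]$, put $r=\eta D$, and write $\lesssim$ for inequalities whose constants may depend on $\eta$.

Only the $O(\ell)$ blocks with $s\le2$ occur. For these, (17) gives $\Lambda(16s^2)\lesssim\min\{\gamma_ns^2,\epsilon s^{3/2}\}$, and $r$ is admissible for large $n$. By (19) with $t=1/n$, we also have $\sum_{k\in I_s}q_k\lesssim\gamma_n^2s^2$.

Lemmas 3.1 and 3.3 give $|W_k-Y_k|\le CD$ and $K\le CD$. Write $H_k(y)=H((W_{k-1}-y)/s_k)$. For weights as in Lemma 3.2 we then have
$$\sup_y\mathbb E^x\sum_{k\in I_s}w_kH_k(y)\lesssim ws.\tag{25}$$

*Step 1: proof of (20).* For $D^2/2\le t\le2\rho$, let $\tau(t)=\max\{k:t_k>t\}$. This is a stopping time smaller than $n$, and $\tau(t)=k-1$ exactly when $t_k\le t<t_{k-1}$. Moreover $\langle X\rangle_{\tau(t)}=t_0-t+O(\gamma_n^2)$.

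Since (17) holds for every set of indices, Lemma 3.3 applies to the martingale stopped at $\tau(t)$ and divided by $\sqrt{t_0-t}$. It shows that, under $\mathbb P^x$, the law of $W_{\tau(t)}$ is within Kolmogorov distance $CD$ of $N(0,t_0-t)$. Hence, for $\psi=H$ and $\psi=|\varphi''|$, uniformly in $t$,
$$\mathbb E^x\psi\big(W_{\tau(t)}/\sqrt t\big)=(\varphi(0)+o(1))\sqrt t\int\psi+O(D).\tag{26}$$

For $k\in\mathcal A$ and $t\in[t_k,t_{k-1})$, differentiation in $t$ gives
$$|\gamma(t_k)G(t_k,y)-\gamma(t)G(t,y)|\le C\gamma_n^3t^{-5/2}H(y/\sqrt t).$$
The union of these intervals differs from $[D^2,\rho]$ only within $C\gamma_n^2$ of the endpoints. By (26) and $\int|\varphi''|=4\varphi(1)$, the left side of (20) equals
$$\int_{D^2}^\rho\gamma(t)\,\mathbb E^x|G(t,W_{\tau(t)})|\,dt+O(\gamma_n^3/D^2)=\big(4\varphi(0)\varphi(1)+o(1)\big)\int_{D^2}^\rho\frac{\gamma(t)}t\,dt+O(\gamma_n).$$
The last integral differs from $J$ by at most $2\gamma_n\log(D/\epsilon)+C\epsilon(\log\ell)^{1+1/\alpha}$. This is $o(D)$, because $D/\gamma_n\ge c\ell$ and hence $\log(D/\epsilon)\le C\log(D/\gamma_n)$.

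*Step 2: proof of (21).* Fix $\theta>1$. For $k\in\mathcal A$,
$$|m_k|\le\theta\gamma(t_k)\sigma_k^2+e_k,\qquad e_k=\mathbb E_{k-1}\big(|\xi_k|^3\mathbf 1\{|\xi_k|>\theta\gamma(t_k)\}\big).$$
On the event in $e_k$ we have $g(\sqrt n\xi_k)\ge t_k^{-\theta^\alpha}$. Also $|z|^3\le C_\theta\,g(z)^{1-\theta^{-\alpha}}$. Thus
$$e_k\le C_\theta\,\epsilon^3t_k\,\mathbb E_{k-1}g(\sqrt n\xi_k),$$
and (A1′) gives $\sum_{k\in I_s\cap\mathcal A}e_k\le C_\theta\epsilon s^2$.

On this set $|G(t_k,W_{k-1})|\le Cs^{-3}H_k(0)$. So, by (25), the $e_k$ contribute $O(\epsilon)$ per block, and $O(\epsilon\ell)=o(D)$ in total. Apply (20) and let $\theta\downarrow1$.

*Step 3: proof of (22).* Summing (25) over the blocks gives
$$\sup_y\mathbb E^x\sum_k\Big(\frac{x\beta_k}{s_k^2}+\frac{xq_k}{s_k^3}+\frac{q_k}{s_k^4}+\frac{r\beta_k}{s_k^4}\Big)H_k(y)\lesssim x\epsilon+x\gamma_n^2\ell+\frac{\gamma_n^2}r+\gamma_n=o(D).\tag{27}$$
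Let $U(t,y)=\mathbb Ef(y-rV-\sqrt t\,\mathcal N)$. Then
$$U(t,y)=u(t,y)-\int_0^\infty u(t,y-z)\,xe^{-xz}dz,\qquad U'=u'-xU.$$
So (11)–(13) hold for $U$, with each bound replaced by a mixture of its translates of total mass at most $2$. Estimates (10), (25) and (27) are uniform in $y$, so they apply to these mixtures.

Put $\zeta_k=W_k-W_{k-1}=\xi_k-x\sigma_k^2$. Since $x\sigma_k\le1$,
$$\mathbb E^x_{k-1}\zeta_k=O(x^2\beta_k),\quad\mathbb E^x_{k-1}\zeta_k^2=\sigma_k^2+O(x\beta_k),\quad\mathbb E^x_{k-1}\zeta_k^3=m_k+O(xq_k),\quad\mathbb E^x_{k-1}\zeta_k^4=O(q_k).$$
The first two relations follow from Lemma 3.1, and the fourth from $M_k\ge1$ and $\sigma_k^4\le q_k$. For the third, use
$$M_k\mathbb E^x_{k-1}\xi_k^3=m_k+O(xq_k),\qquad1-1/M_k\le Cxq_k^{1/4},\qquad|\zeta_k^3-\xi_k^3|\le Cx\sigma_k^2(\xi_k^2+\sigma_k^2).$$

Let $y=\pm2r$. Compare $\zeta_k$ with $\sigma_k\mathcal N$ as in Lemma 3.3, now expanding to third order and using $U'''=u'''-xU''$. Up to terms covered by (27),
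$$\mathbb E^x_{k-1}U(t_k,W_k+y)-U(t_{k-1},W_{k-1}+y)=O(x^2\beta_k)\,U'+\tfrac16m_ku''',$$
where the derivatives are evaluated at $(t_k,W_{k-1}+y)$. We sum the expectations of the two terms on the right.

The first term is absent if $x=0$. Otherwise, for $t_k>\rho$ we have $|U'|\le C\|f\|_1/\rho=C/(x\rho)$, so these indices contribute $O(x\epsilon/\rho)=o(D)$. By (25), the other indices contribute
$$\lesssim x^2\epsilon\sum_{s\le2\sqrt\rho}s^{3/2}=o(D).$$

For the second term there are three ranges.

- The indices with $t_k>\rho$ contribute $O(\epsilon\rho^{-3/2})=o(D)$.
- If $t_k<D^2$, then $s_k\lesssim r$, so the term is covered by the last summand in (27).
- If $k\in\mathcal A$, then $u'''$ is the average of $G(t_k,W_{k-1}+y-rV)$ over $V$. It equals $G(t_k,W_{k-1})+O(rs_k^{-4}H_k(0))$, and the error is again covered by (27).

The second term therefore sums to $S+o(D)$.

By (10) and (13), replacing $U(t_n,\cdot)$ by $U(0,\cdot)$ costs $\lesssim\delta^2/D=o(D)$. Also $U(t_0,y)=\mathbb Ef(\mathcal N)+O(r)$, with an absolute constant. Hence
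$$\mathbb E^xU(0,W_n\pm2r)=\varphi(0)/h(x)+S+O(r)+o(D).$$
Finally, $|X_n-x-W_n|\le x\delta^2\le r$, so
$$e^{-4xr}U(0,W_n-2r)\le f(X_n-x)\le e^{4xr}U(0,W_n+2r).$$
Since $S=O(D)$ and $(1+x)D=O(1)$, the exponential factors change the expectations by $O(r)$, with a constant independent of $\eta$. The error in (22) is thus at most $C\eta D+o(D)$. Let $\eta\to0$. ∎
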